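# SHARP GAIN THRESHOLDS FOR THE ONLINE BOOTSTRAP WITH MOMENTUM AND DYNAMIC PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the online multiplier bootstrap extends when fixed momentum is combined with a clipped running-average preconditioner of gain $\lambda_0t^{-\gamma}$, $0<\gamma<1$. The setting is a smooth strongly convex risk in fixed dimension, with i.i.d. data, fourth score moments, bounded Lipschitz curvature observations, and step-size exponent in $(1/2,1)$. Over this class, replicas that reuse the original preconditioner are consistent exactly when $\gamma>1/2$. Replicas that keep their own curvature state, with one multiplier per observation, are consistent exactly when $\gamma>1/4$. No other i.i.d. pair of score and curvature multipliers with fourth moments does better. In one three-point least-squares problem, the basic interval of every such scheme undercovers at $\gamma=1/4$ and has coverage tending to zero for $\gamma<1/4$. Valid inference is nevertheless possible. If each replica assigns every observation at random to either its score or its curvature update, the percentile interval is asymptotically exact for all $\gamma\in(0,1)$. Under one further condition on the curvature, it has at least nominal limiting coverage and root-$n$ length even at constant gain.

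## 1 INTRODUCTION

Polyak-Ruppert averaging turns a stochastic approximation recursion for the root $\theta_\star$ of $g(\theta)=\mathbb E G(\theta,Z)$ into an asymptotically normal estimator (Polyak & Juditsky, 1992). With $A=\nabla g(\theta_\star)$, $\psi_t=G(\theta_\star,Z_t)$, and $Q=\mathbb E\psi_t\psi_t^{\mathsf T}$, the usual limit is

$$\sqrt n(\bar\theta_n-\theta_\star)\Longrightarrow N(0,\Sigma),\qquad \Sigma=A^{-1}QA^{-\mathsf T}.$$

The online bootstrap estimates this law from randomly weighted copies of the recursion (Fang et al., 2018).

Anonymous (2027) justifies the method for momentum with a fixed preconditioner, and for a dynamic preconditioner without momentum. In the second class, with step size of order $t^{-\alpha}$, curvature gain of order $t^{-\gamma}$, and bounded curvature moments, the sufficient condition is $\gamma>(1+\alpha)/2$. Frozen replicas, which share the original preconditioner, are then first-order equivalent to joint replicas, which update their own. Appendix B of that paper leaves the combination of the two states open and suggests that freezing might then be insufficient. We ask where each scheme stops working for the combined recursion, and whether different multipliers can move that boundary.

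Let a replica weight its score by $W_t$ and its curvature observation by $V_t$, and put $\kappa=\mathbb E(W_tV_t)$. Frozen replicas have $\kappa=1$. For $0<\gamma<1$ we prove

$$\bar\theta_n^\star-\theta_\star=-A^{-1}\frac1n\sum_{t=1}^nW_t\psi_t+\kappa\bar d_n+O_p(n^{-2\gamma})+o_p(n^{-1/2}),$$

where $\bar d_n=O(n^{-\gamma})$ is the leading bias of the original average. A replica with $\kappa=2$ therefore reproduces that bias in $\bar\theta_n^\star-\bar\theta_n$. Our lower bound shows that no replica can also reproduce the next term.

Our contributions, all under Assumption 3.1 and for fixed momentum $\beta\in(0,1)$, are the following.

(i) For $0<\gamma<1$, frozen replicas and joint replicas with $\kappa\ne2$ are consistent over the model class exactly when $\gamma>1/2$. Joint replicas with $\kappa=2$, including those with a common multiplier, remain consistent for $\gamma>1/4$, although the bias can then exceed the standard error by a power of $n$.

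(ii) The exponent $1/4$ cannot be lowered by any i.i.d. multiplier pair with fourth moments. One scalar least-squares model defeats all of them. Among pairs with $\kappa=2$, the common multiplier uniquely minimizes the remaining error in that model.

(iii) Complementary multipliers, for which $W_tV_t=0$, give asymptotically exact percentile intervals for every $\gamma\in(0,1)$. An even random split retains at least nominal limiting coverage at $\gamma=0$.

Stability of the original and weighted paths is proved rather than assumed. The results also cover the non-predictable timing used by Adam (Kingma & Ba, 2015).

### 1.1 Related work

For averaged SGD, Fang et al. (2018) prove consistency of the online bootstrap, Sheshukova et al. (2026) give rates, and Lam & Wang (2026) calibrate intervals from a fixed number of replicas. The frozen and joint schemes and the common-multiplier rule are taken from Anonymous (2027), the closest work. These guarantees concern regimes in which the estimator has a centered Gaussian limit.

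An & Huo (2026a) introduce the threshold $(1+\alpha)/2$ and show that it is tight for separately prescribed matrix and error sequences. Our example is an actual adaptive recursion, and the lower bound concerns its bootstrap. An & Huo (2026b) combine preconditioning with momentum of vanishing gain, under the same stabilization condition.

The bias itself is known in optimization. Reddi et al. (2018) give nonconvergence examples for Adam. Dereich et al. (2025) bound its bias linearly in the second-moment gain and show that it misses the minimizer for asymmetric two-point data. Dereich & Jentzen (2026) prove a central limit theorem for averaged Adam around the algorithm's own limit, whereas our intervals target $\theta_\star$. Zhou et al. (2019) trace the bias to correlation between scores and preconditioner and remove it by delaying the curvature input. Our complementary replicas apply that decorrelation idea through random splitting, and our matrix $K_t$ is a conditional forecast of their net update factor.

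Cancellation of a doubled bias is the principle of Richardson-Romberg extrapolation (Dieuleveut et al., 2020). Intervals formed from random subsample estimates go back to Hartigan (1969). Our proofs also use the Poisson-equation method (Benveniste et al., 1990) and the averaging weights of Polyak & Juditsky (1992).

Section 2 specifies the procedures, Section 3 states the results, and Section 4 discusses their scope. Appendix A collects the tools and Appendix B contains all proofs.

## 2 METHODOLOGY

### 2.1 Momentum with dynamic preconditioning

Norms are Euclidean for vectors and Frobenius for matrices. Let $Z_t$ be i.i.d., let $G(\theta,Z)\in\mathbb R^d$ be a score, and let $H(\theta,Z)$ be a symmetric curvature observation. For $0<\ell<u$, let $\Pi$ project onto the set $\mathcal S$ of symmetric matrices with spectrum in $[\ell,u]$. Fix

$$\beta\in[0,1),\qquad \eta_t=\eta_0t^{-\alpha},\qquad \lambda_t=\lambda_0t^{-\gamma},$$

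with $\eta_0>0$, $1/2<\alpha<1$, $0<\lambda_0\le1$, and $0\le\gamma<1$. Every path starts from the same deterministic $\theta_0$, $B_0\in\mathcal S$, and $m_0=0$, and follows

$$\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)W_tG(\theta_{t-1},Z_t),\\
B_t&=\Pi[(1-\lambda_t)B_{t-1}+\lambda_tV_tH(\vartheta_{t-1},Z_t)],\\
\theta_t&=\theta_{t-1}-\eta_tP_tm_t.
\end{aligned}\tag{1}$$

The weights and the evaluation point $\vartheta_{t-1}$ are specified below. For a map $\phi$, such as $\phi(B)=B^{-1}$ or $B^{-1/2}$, we allow two timings, recorded by a constant $\omega$:

- **Predictable:** $P_t=\phi(B_{t-1})$ and $\omega=\beta$.
- **Current:** $P_t=\phi(B_t)$ and $\omega=1$.

Predictable timing with $\phi(B)=B^{-1}$ is the combined recursion left open by Anonymous (2027). Current timing with $\phi(B)=B^{-1/2}$ and a diagonal matrix of truncated squared scores is a clipped form of Adam, without its initialization correction.

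### 2.2 Observation-level perturbations

A *multiplier pair* $(W,V)$ satisfies

$$\mathbb EW=\mathbb EV=1,\qquad \operatorname{Var}W=1,\qquad \mathbb E(W^4+V^4)<\infty.$$

Its components may be dependent, unbounded, or negative. Pairs are drawn independently across times and replicas, and independently of the data. Write $\kappa=\mathbb E(WV)$ and $v=\mathbb EV^2$.

- The **original path** has $W_t=V_t=1$ and $\vartheta_t=\theta_t$. We assign it $\kappa=v=1$.
- A **frozen replica** has $V_t=1$ and takes $\vartheta_t$ to be the original iterate. It therefore uses the original sequence $P_t$.
- A **joint replica** uses any multiplier pair and takes $\vartheta_t$ to be its own iterate.

The *common* choice $V=W$ gives $\kappa=2$, and independent components give $\kappa=1$. A joint replica is *complementary* if $WV=0$ almost surely. The *half-split* replica is the complementary one with $(W,V)$ uniform on $\{(2,0),(0,2)\}$.

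### 2.3 Online inference

Let $\bar\theta_n$ and $\bar\theta_n^\star$ be the averages of the first $n$ original and replica iterates. A scheme is *consistent* if

$$d_{\rm BL}\big[\mathcal L^\star\{\sqrt n(\bar\theta_n^\star-\bar\theta_n)\},\ \mathcal L\{\sqrt n(\bar\theta_n-\theta_\star)\}\big]\xrightarrow{p}0.$$

Here $d_{\rm BL}$ is the bounded-Lipschitz distance, and $\mathcal L^\star,\mathbb P^\star,\mathbb E^\star$ are conditional on the data. Stochastic orders refer to the joint law of data and multipliers.

Fix a contrast $a\ne0$ and an error probability $\zeta\in(0,1)$. Let $\hat q_p$ be the empirical left $p$-quantile of $a^{\mathsf T}\bar\theta_n^\star$ over $R_n\to\infty$ replicas. The *basic* and *percentile* intervals are, respectively,

$$[2a^{\mathsf T}\bar\theta_n-\hat q_{1-\zeta/2},\ 2a^{\mathsf T}\bar\theta_n-\hat q_{\zeta/2}]
\qquad\text{and}\qquad[\hat q_{\zeta/2},\ \hat q_{1-\zeta/2}].$$

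For fixed $R\ge2$, let $\hat m$ and $\hat s^2$ be the sample mean and unbiased sample variance of the replica contrasts. The *replica-centered Student interval* is

$$\hat m\pm t_{R-1,1-\zeta/2}\,\hat s\sqrt{1+1/R}.\tag{2}$$

## 3 THEORETICAL RESULTS

Write $\bar H=\mathbb EH(\theta_\star,Z)$, $\sigma^2=a^{\mathsf T}\Sigma a$, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For a standard normal $\mathsf Z$ with quantiles $z_p$, put

$$\mathcal C(\delta)=\mathbb P(|\mathsf Z-\delta|\le z_{1-\zeta/2}),\qquad \mathcal C(\pm\infty)=0.$$

Thus $\mathcal C(\delta)<1-\zeta$ whenever $\delta\neq0$.

**Assumption 3.1.** *The following hold for all $e,\theta,\theta'$.*

*(A1) The mean $g$ is the Lipschitz gradient of a strongly convex function $f$, and $\|g(\theta_\star+e)-Ae\|\le C\|e\|^2$ for a symmetric positive-definite $A$.*

*(A2) $\|G(\theta_\star+e,Z)\|_4\le C(1+\|e\|)$, $\|G(\theta_\star+e,Z)-G(\theta_\star,Z)\|_1\le C\|e\|$, and $Q$ is positive definite.*

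*(A3) $H$ is bounded and $\|H(\theta,Z)-H(\theta',Z)\|_2\le C\|\theta-\theta'\|$. The map $\phi$ is $C^3$ near $\mathcal S$, with symmetric positive-definite values.*

*(A4) If $\gamma>0$, the spectrum of $\bar H$ lies in $(\ell,u)$. If $\gamma=0$, then instead $\|H(\theta,Z)-H(\theta',Z)\|_2\le C\|\theta-\theta'\|/(1+\|\theta\|)$.*

The sample score need not be continuous, and $\bar H$ need not equal $A$. Given (A3), the condition for $\gamma=0$ holds if $H$ does not depend on $\theta$, or depends only on the projection of $\theta$ onto a fixed ball.

**Bias transfer.** For $\gamma>0$, define

$$P=\phi(\bar H),\qquad b_\star=\omega\,\mathbb E\{\phi'(\bar H)[H(\theta_\star,Z_1)]\,\psi_1\},\qquad \mu=-(PA)^{-1}b_\star,$$

where $\phi'(B)[\cdot]$ is the derivative at $B$. Let $d_0=0$,

$$d_t=d_{t-1}-\eta_t(PAd_{t-1}+\lambda_tb_\star),\qquad \bar d_n=n^{-1}\sum_{t=1}^nd_t.$$

**Theorem 3.2.** *Under Assumption 3.1 with $0<\gamma<1$, we have $\bar d_n=\{\mu+o(1)\}\lambda_n/(1-\gamma)$, and every frozen or joint replica satisfies*

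$$\bar\theta_n^\star-\theta_\star=-A^{-1}\frac1n\sum_{t=1}^nW_t\psi_t+\kappa\bar d_n+O_p(n^{-2\gamma})+o_p(n^{-1/2}).\tag{3}$$

*The original average satisfies (3) with $W_t=\kappa=1$. If $\omega=0$ or the replica is complementary, the terms $\kappa\bar d_n$ and $O_p(n^{-2\gamma})$ may be deleted.*

Without momentum, a predictable preconditioner has $\omega=0$ and causes no obstruction in this class. With momentum, an observation is still present in $m_t$ after it has changed $P_t$. The resulting bias is bilinear in the two multipliers at leading order, which explains the factor $\kappa$.

**Corollary 3.3.** *Suppose Assumption 3.1 holds and $0<\gamma<1$.*

*(a) If $\gamma>1/2$, every frozen or joint scheme is consistent, and its basic interval has limiting coverage $1-\zeta$.*

*(b) If $\gamma>1/4$, the same conclusions hold for every joint scheme with $\kappa=2$.*

*(c) Let $\gamma\le1/2$ and $a^{\mathsf T}\mu\ne0$. Put $\delta=2\lambda_0|a^{\mathsf T}\mu|/\sigma$ if $\gamma=1/2$, and $\delta=\infty$ otherwise. Every scheme with $\kappa\ne2$, including the frozen one, is inconsistent, and its basic interval has limiting coverage $\mathcal C\{(\kappa-2)\delta\}$. If $\kappa\ne0$, the percentile interval has limiting coverage $\mathcal C(\kappa\delta)$.*

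For $1/4<\gamma<1/2$ and $a^{\mathsf T}\mu\neq0$, joint replicas with a common multiplier thus give nominal coverage while frozen replicas give coverage tending to zero.

**A lower bound for all multiplier pairs.** Let $d=1$ and

$$Z=(H,\psi)\ \text{uniform on}\ \{(\tfrac12,-5),\,(1,8),\,(\tfrac32,-3)\},\qquad G(\theta,Z)=H\theta+\psi.\tag{4}$$

This is least squares with covariate $\sqrt H$ and response $-\psi/\sqrt H$. The curvature observation is the sample Hessian $H$. Take $\phi(B)=1/B$ and $\ell<1<u$. Assumption 3.1 holds with $\theta_\star=0$, $A=P=1$, $\sigma^2=98/3$, and $\mu=\omega/3$.

**Theorem 3.4.** *In model (4), let $\omega>0$ and $0<\gamma\le1/4$. For all tuning constants and initial values allowed in Section 2.1, every frozen scheme and every joint scheme is inconsistent. The coverage of the basic interval tends to zero unless $\kappa=2$ and $\gamma=1/4$. In that case it tends to*

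$$\mathcal C\left(\frac{14\lambda_0^2\,\omega\,(v-1+\omega)}{9\sigma}\right)<1-\zeta.\tag{5}$$

*Among pairs with $\kappa=2$, this limit is largest exactly when $V=W$ almost surely.*

Matching the first bias term requires $\mathbb E(WV)=2$, and Cauchy-Schwarz then forces $\mathbb EV^2\ge2$. The replica's curvature state must therefore fluctuate more than the original state, and this changes the second bias term. Model (4) has $\mathbb E(H^2\psi)=0$, so third multiplier moments cannot compensate. Together with Corollary 3.3, this proves that the thresholds $1/2$ and $1/4$ are exact whenever $\omega>0$.

**Complementary replicas.** The lower bound concerns approximating the error of $\bar\theta_n$. An interval for $\theta_\star$ can avoid that task.

**Theorem 3.5.** *Suppose Assumption 3.1 holds.*

*(a) If $0<\gamma<1$ and the replicas are complementary, the percentile interval and interval (2) have limiting coverage $1-\zeta$. The percentile interval has length $\{2\sigma z_{1-\zeta/2}+o_p(1)\}/\sqrt n$.*

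*(b) If $\gamma=0$ and the replicas are half-split, both intervals have length $O_p(n^{-1/2})$, and the lower limit of their coverage is at least $1-\zeta$.*

Part (a) attains the length of the usual sandwich interval, although a half-split replica uses only half of the scores. For nonnegative multipliers, $\kappa=0$ is equivalent to complementarity. Corollary 3.3(c) therefore shows that complementarity is also necessary among such multipliers when $0<\gamma\le1/2$ and $a^{\mathsf T}\mu\neq0$.

In part (b), neither convergence of the preconditioner nor consistency of the original estimator is required. Coverage follows from a finite-sample inequality: at most half of the variance of a replica's leading term is explained by the data.

## 4 CONCLUDING REMARKS

Once momentum and a running preconditioner are combined, the choice between frozen and joint replicas can decide whether the bootstrap is valid. The rule of one multiplier per observation reaches the best exponent available to the basic interval. The opposite rule, which never uses an observation in both states, gives valid percentile intervals beyond that exponent.

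The results are asymptotic and fixed-dimensional, and they rely on strong convexity and clipping. The lower bound covers i.i.d. multiplier pairs in replicas that use the original tuning. It is a worst-case statement: $\mu$ vanishes, for example, when $\mathbb E\{\psi_1\mid H(\theta_\star,Z_1)\}=0$. At constant gain we prove conservative coverage only, and exact calibration remains open.

## A THEORY SUPPLEMENT

Assumption 3.1 is in force throughout. A *path* means an original, frozen, or joint path if $\gamma>0$, and a half-split replica if $\gamma=0$. We drop replica superscripts and write

$$e_t=\theta_t-\theta_\star,\qquad Y_t=W_tG(\theta_{t-1},Z_t),\qquad \xi=G-g,\qquad c_\beta=\frac{\beta}{1-\beta}.$$

The operator $\mathbb E_t$ conditions on all data and multipliers through time $t$. Positive constants $c,C$ do not depend on $t$ or $n$. Call a path *unbiased* if $\omega=0$ or it is complementary. Put $r_t^2=\eta_t$ for unbiased paths and $r_t^2=\eta_t+\lambda_t^2$ otherwise. Note that $\sum_{t\le n}\eta_t=o(\sqrt n)$.

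We use two elementary facts. Let $a_t\sim a_0t^{-p}$, where $a_0>0$, $0\le p<1$, and eventually $a_t\le1$. First,

$$y_t=(1-a_t)y_{t-1}+a_t\{L+o(1)\}t^{-q}\quad\text{implies}\quad y_t=\{L+o(1)\}t^{-q}.\tag{6}$$

Indeed, $t^qy_t-L$ obeys a recursion with factor $1-a_t+o(a_t)$ and input $o(a_t)$. By comparison, the version with upper bounds also holds. Second, splitting the sum at $s=2t$ gives

$$\sum_{s\ge t}(s-t+1)^i\exp\Big(-\sum_{j=t+1}^sa_j\Big)\le Ct^{(i+1)p},\qquad i=0,1.\tag{7}$$

### A.1 Momentum tools

For fixed $(\vartheta,\lambda)$, define

$$\mathcal TF(B)=\mathbb EF\big(\Pi[(1-\lambda)B+\lambda VH(\vartheta,Z)]\big),\qquad
\Phi(\,\cdot\,;\vartheta,\lambda)=(1-\beta)\sum_{k\ge0}\beta^k\mathcal T^k\phi.$$

Thus $\Phi$ is a discounted forecast of the preconditioner, and $\Phi=(1-\beta)\phi+\beta\mathcal T\Phi$. Set $\Theta=\Phi$ for predictable timing and $\Theta=\mathcal T\Phi$ for current timing. Define

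$$\begin{aligned}
x_t&=e_t-c_\beta\eta_{t+1}\Theta(B_t;\vartheta_t,\lambda_{t+1})m_t,\\
K_t&=(1-\omega)\phi(B_{t-1})+\omega\Phi(B_t;\vartheta_{t-1},\lambda_t),\\
S_t&=K_tY_t+c_\beta(K_t-\mathbb E_{t-1}K_t)m_{t-1},\qquad N_t=S_t-\mathbb E_{t-1}S_t.
\end{aligned}$$

Then

$$\mathbb E_{t-1}S_t=\Psi_tg(\theta_{t-1})+b_t,\qquad
\Psi_t=\mathbb E_{t-1}(W_tK_t),\qquad
b_t=\mathbb E_{t-1}\{W_tK_t\xi(\theta_{t-1},Z_t)\}.\tag{8}$$

Let $\Delta_H(\vartheta,\vartheta')=\mathbb E\|H(\vartheta,Z)-H(\vartheta',Z)\|$, the expectation being over $Z$ only.

**Lemma A.1.** *Every path satisfies*

$$x_t=x_{t-1}-\eta_tS_t+\rho_t,\qquad
\|\rho_t\|\le C\eta_t\|m_t\|\{t^{-1}+\lambda_t\Delta_H(\vartheta_{t-1},\vartheta_t)\}.\tag{9}$$

*The symmetric matrix $\Psi_t$ is a uniformly bounded and uniformly Lipschitz function of $(B_{t-1},\vartheta_{t-1})$. It equals $\phi(B_{t-1})+O(\lambda_t)$, and $\Psi_t\succeq cI$ for large $t$. Moreover, $\|b_t\|\le C\lambda_t(1+\|e_{t-1}\|)$, and $b_t=0$ on unbiased paths.*

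**Lemma A.2.** *On every path, $e_t$, $m_t$, and $S_t$ are bounded in $L^4$, $\|\rho_t\|_2\le C\eta_t^2$, and*

$$\|e_t\|_2+\|x_t\|_2+\|b_t\|_2+\|\vartheta_t-\theta_\star\|_2\le Cr_t.$$

### A.2 Dynamic-preconditioning tools

Let $B_t^\circ$ follow the curvature recursion in (1), from $B_0$ and with the same $(V_t,Z_t)$, but with $\vartheta_t\equiv\theta_\star$.

**Lemma A.3.** *On every path, $\|B_t-B_t^\circ\|_2\le Cr_t$. If $\gamma>0$, then $D_t=B_t^\circ-\bar H$ satisfies*

$$\|D_t\|_4\le C\lambda_t^{1/2},\qquad \|\mathbb ED_t\|\le C\lambda_t^{3/2}.$$

*If also $d=1$, then $\mathbb ED_t^2=\frac12\lambda_t\operatorname{Var}\{VH(\theta_\star,Z)\}+o(\lambda_t)$.*

**Lemma A.4.** *Suppose a path satisfies*

$$\mathbb E_{t-1}S_t=L_t(B_{t-1}^\circ)Ae_{t-1}+k_t(B_{t-1}^\circ)+O_{L^1}(\varepsilon_t)$$

*for deterministic functions $L_t,k_t$. Assume that the $L_t$ are symmetric-matrix valued, uniformly bounded, and uniformly Lipschitz, with $\bar L_t=\mathbb EL_t(B_{t-1}^\circ)\to\bar L\succ0$. Assume that $k_t$ is $C\lambda_t$-Lipschitz, and that $k_t=0$ if $\gamma=0$. Put $\bar k_t=\mathbb Ek_t(B_{t-1}^\circ)$, $w_0=0$, and*

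$$w_t=w_{t-1}-\eta_t(\bar L_tAw_{t-1}+\bar k_t).$$

*Then*

$$\sum_{t=1}^ne_t=-(\bar LA)^{-1}\sum_{t=1}^nN_t+\sum_{t=1}^nw_t+O_{L^1}\Big(\sum_{t=1}^n\varepsilon_t\Big)+o_{L^1}(\sqrt n).\tag{10}$$

*If $\gamma>0$ and $\bar L=P$, the first term on the right may be replaced by $-A^{-1}\sum_{t\le n}W_t\psi_t$.*

## B PROOFS

**Proof of Lemma A.1.** Projection is nonexpansive and $H$ is bounded, so one curvature step moves the state by at most $C\lambda(1+|V|)$. Run two chains on the same randomness, with data $(B,\vartheta,\lambda)$ and $(B',\vartheta',\lambda')$. After $k$ steps their expected distance is at most

$$\|B-B'\|+Ck\{|\lambda-\lambda'|+\lambda\Delta_H(\vartheta,\vartheta')\}.$$

Summing against the geometric weights gives $\|\Phi-\phi\|\le C\lambda$ and, for $F\in\{\Phi,\mathcal T\Phi\}$,

$$\|F(B;\vartheta,\lambda)-F(B';\vartheta',\lambda')\|\le C\{\|B-B'\|+|\lambda-\lambda'|+\lambda\Delta_H(\vartheta,\vartheta')\}.\tag{11}$$

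Suppress the arguments $(\vartheta_{t-1},\lambda_t)$. For either timing, the identity $\Phi=(1-\beta)\phi+\beta\mathcal T\Phi$ gives

$$K_t=(1-\beta)P_t+\beta\Theta(B_t),\qquad \mathbb E_{t-1}K_t=\Theta(B_{t-1}).$$

Substituting $m_t=\beta m_{t-1}+(1-\beta)Y_t$ yields

$$P_tm_t+c_\beta\Theta(B_t)m_t-c_\beta\Theta(B_{t-1})m_{t-1}=S_t.\tag{12}$$

Hence (9) holds with

$$\rho_t=c_\beta\{\eta_t\Theta(B_t;\vartheta_{t-1},\lambda_t)-\eta_{t+1}\Theta(B_t;\vartheta_t,\lambda_{t+1})\}m_t,$$

and (11) bounds $\rho_t$. It also gives the Lipschitz property of $\Psi_t$, since $\mathbb E|WV|<\infty$.

The bound $\|K_t-\phi(B_{t-1})\|\le C\lambda_t(1+|V_t|)$ gives $\Psi_t=\phi(B_{t-1})+O(\lambda_t)$. It also bounds $b_t$, because $W_t\xi(\theta_{t-1},Z_t)$ is conditionally centered. Positivity of $\Psi_t$ for large $t$ follows if $\gamma>0$. If $\gamma=0$, it follows from $W_t\ge0$ and $K_t\succeq cI$.

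If $\omega=0$, then $K_t$ is predictable and $b_t=0$. On a complementary path, $V_t=0$ whenever $W_t\ne0$. Then $W_tK_t$ does not depend on $Z_t$, and again $b_t=0$. □

**Proof of Lemma A.2.** Put $F(x)=f(\theta_\star+x)-f(\theta_\star)$. Both $F(x)$ and $\|\nabla F(x)\|^2$ are comparable to $\|x\|^2$, and

$$0\le F(x+y)\le F(x)+\nabla F(x)^{\mathsf T}y+C\|y\|^2.\tag{13}$$

*Step 1: fourth moments.* Let $\Omega_t=1+\|x_t\|+\|m_t\|$. We have $\|e_t-x_t\|\le C\eta_t\|m_t\|$ and $\|\rho_t\|\le C\eta_t\|m_t\|$. Thus (A2) gives

$$\mathbb E_{t-1}\{\|m_t\|^4+\|S_t\|^4+\eta_t^{-4}\|x_t-x_{t-1}\|^4\}\le C\Omega_{t-1}^4.\tag{14}$$

In particular, all these moments are finite at each time. We claim that, for a deterministic $\epsilon_t\to0$,

$$\|x_{t-1}\|\{\|b_t\|+\eta_t^{-1}\mathbb E_{t-1}\|\rho_t\|\}\le\epsilon_t\Omega_{t-1}^2.$$

If $\gamma>0$, this follows from Lemma A.1, boundedness of $H$, and $\lambda_t\to0$. If $\gamma=0$, then $b_t=0$, and (A4) gives

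$$\Delta_H(\theta_{t-1},\theta_t)\le C\min\{1,\ \eta_t\|m_t\|/(1+\|e_{t-1}\|)\}.$$

Hence $\|x_{t-1}\|\Delta_H(\theta_{t-1},\theta_t)\le C\eta_t(\|m_t\|+\|m_{t-1}\|)$, and the claim follows from (9).

Since $g(\theta_{t-1})=\nabla F(x_{t-1})+O(\eta_t\|m_{t-1}\|)$ and $\Psi_t\succeq cI$, we obtain, for large $t$ and after enlarging $\epsilon_t$,

$$\nabla F(x_{t-1})^{\mathsf T}\mathbb E_{t-1}(x_t-x_{t-1})\le-c\eta_tF(x_{t-1})+\eta_t\epsilon_t\Omega_{t-1}^2.$$

Squaring (13) gives

$$F(x+y)^2\le F(x)^2+2F(x)\nabla F(x)^{\mathsf T}y+C(\|x\|^2\|y\|^2+\|y\|^4).$$

Let $p_t=\mathbb EF(x_t)^2$ and $q_t=\mathbb E\|m_t\|^4$. Convexity gives $q_t\le\beta q_{t-1}+C(1+p_{t-1}+\eta_t^4q_{t-1})$. Consequently, for some $\beta'<1$ and large $t$,

$$\begin{aligned}
p_t&\le(1-c\eta_t)p_{t-1}+C\eta_t(\epsilon_t+\eta_t)(1+p_{t-1}+q_{t-1}),\\
q_t&\le\beta'q_{t-1}+C(1+p_{t-1}).
\end{aligned}$$

Set $C'=2C/(1-\beta')$. Once $C(\epsilon_t+\eta_t)(2+C')\le c$, the region $\{p\le M,\ q\le C'M\}$ is invariant for every $M\ge1$. Choosing $M$ to cover the initial segment proves the $L^4$ bounds.

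*Step 2: rates.* We have $\Delta_H(\vartheta_{t-1},\vartheta_t)\le C\|\vartheta_t-\vartheta_{t-1}\|=O_{L^4}(\eta_t)$. For a frozen replica this uses Step 1 on the original path. Thus $\|\rho_t\|_2\le C\eta_t^2$. Now (8), (9), (13), and Young's inequality give, for large $t$,

$$\mathbb EF(x_t)\le(1-c\eta_t)\mathbb EF(x_{t-1})+C\eta_t(\eta_t+\|b_t\|_2^2).$$

Lemma A.1 and Step 1 give $\|b_t\|_2\le Cr_t$, so (6) bounds $x_t$ and hence $e_t$. The point $\vartheta_t$ is the iterate of a path with the same $r_t$. □

**Proof of Lemma A.3.** Nonexpansiveness and (A3) give

$$\|B_t-B_t^\circ\|_2\le(1-\lambda_t)\|B_{t-1}-B_{t-1}^\circ\|_2+C\lambda_tr_t,$$

and (6) proves the first claim.

Let $\gamma>0$ and $D_t'=(1-\lambda_t)D_{t-1}+\lambda_t\{V_tH(\theta_\star,Z_t)-\bar H\}$. The last summand is centered and independent of the past, and $\|D_t\|\le\|D_t'\|$. Expanding the powers gives

$$\begin{aligned}
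\mathbb E\|D_t'\|^2&\le(1-\lambda_t)\mathbb E\|D_{t-1}\|^2+C\lambda_t^2,\\
\mathbb E\|D_t'\|^4&\le(1-\lambda_t)\mathbb E\|D_{t-1}\|^4+C\lambda_t^2\mathbb E\|D_{t-1}\|^2+C\lambda_t^4.
\end{aligned}$$

By (6), both $\|D_t\|_4$ and $\|D_t'\|_4$ are $O(\lambda_t^{1/2})$.

The projection correction $D_t-D_t'$ has norm at most $C\lambda_t(1+|V_t|)$. By (A4), it vanishes unless $\|D_t'\|\ge c$, an event of probability $O(\lambda_t^2)$. Hölder's inequality therefore gives

$$\|D_t-D_t'\|_1\le C\lambda_t^{5/2},\qquad \|D_t-D_t'\|_{4/3}\le C\lambda_t^2.$$

Hence $\mathbb ED_t=(1-\lambda_t)\mathbb ED_{t-1}+O(\lambda_t^{5/2})$. If $d=1$, then also

$$\mathbb ED_t^2=(1-\lambda_t)^2\mathbb ED_{t-1}^2+\lambda_t^2\operatorname{Var}\{VH(\theta_\star,Z)\}+O(\lambda_t^{5/2}).$$

Apply (6) to both recursions. □

**Proof of Lemma A.4.** Put $\widetilde L_t=L_t(B_{t-1}^\circ)-\bar L_t$ and $\widetilde k_t=k_t(B_{t-1}^\circ)-\bar k_t$.

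*Step 1: averaging weights.* Define

$$M_{s,t}=(I-\eta_s\bar L_sA)\cdots(I-\eta_{t+1}\bar L_{t+1}A),\qquad \Gamma_t=\eta_t\sum_{s=t}^nM_{s,t},$$

with $M_{t,t}=I$ and $\Gamma_{n+1}=0$. For large $j$, the factor with index $j$ contracts the norm $\|A^{1/2}\cdot\|$ by $1-c\eta_j$. Hence $\|M_{s,t}\|\le C\exp(-c\sum_{j=t+1}^s\eta_j)$, and (7) gives $\|\Gamma_t\|\le C$. The identity

$$\Gamma_t=\eta_tI+(\eta_t/\eta_{t+1})\Gamma_{t+1}(I-\eta_{t+1}\bar L_{t+1}A)$$

gives $\|\Gamma_{t+1}-\Gamma_t\|\le C\eta_t$. Telescoping gives

$$\bar LA\Gamma_t-I=\sum_{s=t}^n(\eta_t\bar L-\eta_{s+1}\bar L_{s+1})AM_{s,t}-M_{n+1,t}.$$

By (7), the sum has norm at most $C/(t\eta_t)+C\sup_{j>t}\|\bar L_j-\bar L\|$. Also $\|M_{n+1,t}\|\le Ce^{-c(n-t)\eta_n}$. Therefore

$$n^{-1}\sum_{t\le n}\|\Gamma_t-(\bar LA)^{-1}\|^2\to0.\tag{15}$$

Both $e_t-x_t$ and $\rho_t/\eta_t$ are $O_{L^1}(\eta_t)$. Solving the linear recursion (9) thus gives

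$$\sum_{t\le n}e_t=\sum_{t\le n}w_t-\sum_{t\le n}\Gamma_t\{N_t+\widetilde k_t+\widetilde L_tAx_{t-1}\}+O_{L^1}\Big(1+\sum_{t\le n}(\varepsilon_t+\eta_t)\Big).$$

By martingale orthogonality and (15), $\sum\Gamma_tN_t=(\bar LA)^{-1}\sum N_t+o_{L^2}(\sqrt n)$. It remains to remove the other two terms in braces.

*Step 2: fluctuations of $k_t$.* We may assume $\gamma>0$. Replace $(V_s,Z_s)$ by an independent copy $(V_s',Z_s')$. By contraction of the curvature recursion, $\sum_t\Gamma_t\widetilde k_t$ changes by at most

$$C\lambda_s(|V_s|+|V_s'|)\sum_{t>s}\lambda_t\prod_{j=s+1}^{t-1}(1-\lambda_j)\le C\lambda_s(|V_s|+|V_s'|).$$

The Efron-Stein inequality bounds the variance by half the sum of the expected squared changes. The variance is therefore $O(\sum_{s\le n}\lambda_s^2)=o(n)$.

*Step 3: fluctuations of $L_t$.* A centered $1$-Lipschitz function of $B_t^\circ$ has $L^2$ norm $O(\lambda_t^{1/2})$. This follows from Lemma A.3 if $\gamma>0$ and from boundedness if $\gamma=0$. When $\gamma>1/2$,

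$$\mathbb E\|\widetilde L_tAx_{t-1}\|\le C\lambda_t^{1/2}r_t\le C(\lambda_t+\eta_t),$$

and the sum is $o(\sqrt n)$.

Now let $\gamma\le1/2$, so that $r_t^2\le C\lambda_t$ and $\eta_t/\lambda_t\to0$. Define

$$U_t=\sum_{s\ge t}\mathbb E_{t-1}\widetilde L_s,\qquad J_t=U_{t+1}-\mathbb E_{t-1}U_{t+1}.$$

The summand with index $s$ is a centered function of $B_{t-1}^\circ$ with Lipschitz constant $C\prod_{j=t}^{s-1}(1-\lambda_j)$. By (7), the series converges uniformly and $U_t$ is $C/\lambda_t$-Lipschitz. Consequently,

$$\|U_t\|\le C/\lambda_t,\qquad \|U_t\|_2\le C\lambda_t^{-1/2},\qquad \|J_t\|\le C(1+|V_t|).$$

We have $\widetilde L_t=U_t-U_{t+1}+J_t$, and $U_1=0$ because $B_0$ is deterministic. Summation by parts gives

$$\begin{aligned}
\sum_{t\le n}\Gamma_t\widetilde L_tAx_{t-1}
={}&\sum_{t\le n}\Gamma_tJ_tAx_{t-1}+\sum_{t\le n}(\Gamma_{t+1}-\Gamma_t)U_{t+1}Ax_t\\
&+\sum_{t\le n}\Gamma_tU_{t+1}A(x_t-x_{t-1}).
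\end{aligned}$$

The first sum consists of martingale differences and has second moment $O(\sum r_t^2)=o(n)$. Each term of the second has $L^1$ norm at most $C\eta_t\lambda_t^{-1/2}r_t\le C\eta_t$.

In the third, Lemma A.2 gives $x_t-x_{t-1}=-\eta_tN_t+O_{L^2}(\eta_tr_t)$. The remainder again contributes $O_{L^1}(\eta_t)$ per term. Finally,

$$\eta_tU_{t+1}AN_t=\eta_tJ_tAN_t+\eta_t(\mathbb E_{t-1}U_{t+1})AN_t.$$

The first part is $O_{L^1}(\eta_t)$. The second is a martingale difference with $L^2$ norm $O(\eta_t/\lambda_t)=o(1)$. All three sums are therefore $o_{L^1}(\sqrt n)$, proving (10).

*Step 4: the leading martingale.* By (A2) and Lemma A.2, $Y_t-W_t\psi_t$ tends to zero in $L^1$ and is bounded in $L^4$, so it tends to zero in $L^2$. If $\gamma>0$, the bounded matrices $K_t$ tend to $P$ in probability, hence in $L^4$. Thus $S_t-PW_t\psi_t\to0$ in $L^2$, and so does its conditionally centered version $N_t-PW_t\psi_t$. Orthogonality and $(PA)^{-1}P=A^{-1}$ prove the last claim. □

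**Proof of Theorem 3.2.** The matrix $PA$ is diagonalizable with positive eigenvalues. Thus (6) gives $d_t=\{\mu+o(1)\}\lambda_t$, and averaging gives the formula for $\bar d_n$.

*Step 1: the linear drift.* Let $L_t(B)$ be the function defining $\Psi_t$, evaluated at $(B,\theta_\star)$. By (A1), Lemmas A.1 to A.3, and Cauchy-Schwarz,

$$\Psi_tg(\theta_{t-1})=L_t(B_{t-1}^\circ)Ae_{t-1}+O_{L^1}(r_t^2).\tag{16}$$

This step is also valid for $\gamma=0$. For $\gamma>0$, Taylor's theorem and Lemma A.3 give

$$\bar L_t=\mathbb E\phi(B_{t-1}^\circ)+O(\lambda_t)=P+O(\lambda_t).$$

On an unbiased path, Lemma A.4 now applies with $k_t=0$ and $\varepsilon_t=\eta_t$. This proves the last assertion of the theorem. From here on, $r_t^2=\eta_t+\lambda_t^2$.

*Step 2: expansion of the forecast.* Fix $(B,\vartheta,\lambda)$ and take independent copies $(W_j,V_j,Z_j)$, $j\ge0$. Let $B^{(k)}$ be the state reached from $B$ after the inputs $X_j=V_jH(\vartheta,Z_j)$, $0\le j\le k$. Put

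$$\nu_k=\sum_{j=0}^k(1+|V_j|),\qquad \Xi_k=\lambda\sum_{j=0}^k(1-\lambda)^{k-j}(X_j-B),$$

so that $\|\Xi_k\|\le C\lambda\nu_k$. By (A4), there is $\epsilon>0$ such that no projection acts when $\|B-\bar H\|\le\epsilon$ and $\lambda\nu_k\le\epsilon$. In that case $B^{(k)}=B+\Xi_k$. Hence, whenever $\|B-\bar H\|\le\epsilon$,

$$\phi(B^{(k)})=\phi(B)+\phi'(B)[\Xi_k]+\tfrac12\phi''(B)[\Xi_k,\Xi_k]+O(\lambda^3\nu_k^3).\tag{17}$$

This remains true if $\lambda\nu_k>\epsilon$, since the remainder then dominates every term. The fourth moments give $\mathbb E(|W_0|\nu_k^3)\le C(k+1)^3$. For any integrable function $\chi$, the definition of $\Phi$ gives, at $(B,\vartheta,\lambda)=(B_{t-1},\vartheta_{t-1},\lambda_t)$,

$$\mathbb E_{t-1}\{W_tK_t\chi(Z_t)\}=(1-\omega)\phi(B)\mathbb E\chi(Z)+\omega(1-\beta)\sum_{k\ge0}\beta^k\mathbb E\{W_0\phi(B^{(k)})\chi(Z_0)\}.\tag{18}$$

Take $\chi=\xi(\theta_{t-1},\cdot)$, which is centered. Only $X_0$ contributes to the linear term of (17). On $\{\|B_{t-1}-\bar H\|\le\epsilon\}$ we obtain

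$$b_t=\omega\kappa\lambda_t\,\mathbb E_{t-1}\{\phi'(B_{t-1})[H(\vartheta_{t-1},Z_t)]\,\xi(\theta_{t-1},Z_t)\}+O\{\lambda_t^2(1+\|e_{t-1}\|)\}.$$

The complementary event has probability $O(\lambda_t+r_t^2)$. On it, both $b_t$ and the displayed main term are $O\{\lambda_t(1+\|e_{t-1}\|)\}$. Replacing $(B_{t-1},\vartheta_{t-1},\theta_{t-1})$ by $(B_{t-1}^\circ,\theta_\star,\theta_\star)$ costs $O_{L^1}(\lambda_tr_t)$, by (A2) and (A3). Since $\lambda_t\le r_t$,

$$b_t=\kappa\lambda_th(B_{t-1}^\circ)+O_{L^1}(r_t^2),\qquad h(B)=\omega\,\mathbb E\{\phi'(B)[H(\theta_\star,Z_1)]\psi_1\}.$$

*Step 3: averaging.* Apply Lemma A.4 with $k_t=\kappa\lambda_th$ and $\varepsilon_t=r_t^2$. The function $h$ is $C^2$ and $h(\bar H)=b_\star$, so Lemma A.3 gives $\bar k_t=\kappa\lambda_tb_\star+O(\lambda_t^2)$. The difference $y_t=w_t-\kappa d_t$ satisfies

$$y_t=(I-\eta_t\bar L_tA)y_{t-1}-\eta_t\{\kappa(\bar L_t-P)Ad_{t-1}+\bar k_t-\kappa\lambda_tb_\star\}.\tag{19}$$

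The term in braces is $O(\lambda_t^2)$. Contraction in the norm $\|A^{1/2}\cdot\|$ and (6) give $y_t=O(\lambda_t^2)$. Since $n^{-1}\sum_{t\le n}r_t^2=O(n^{-2\gamma})+o(n^{-1/2})$, equation (10) proves (3). □

**Proof of Corollary 3.3.**

*Step 1: a transfer principle.* Put

$$E_n=-a^{\mathsf T}A^{-1}n^{-1/2}\sum_{t\le n}\psi_t,\qquad E_n^\star=-a^{\mathsf T}A^{-1}n^{-1/2}\sum_{t\le n}(W_t-1)\psi_t.$$

Then $E_n\Rightarrow N(0,\sigma^2)$. For centered i.i.d. vectors with covariance $Q$ and independent i.i.d. multipliers of mean one and variance one, the conditional law of $n^{-1/2}\sum(W_t-1)\psi_t$ tends to $N(0,Q)$ almost surely (van der Vaart & Wellner, 1996, Lemma 2.9.5). Hence the empirical distribution function of $E_n^\star$ over $R_n\to\infty$ replicas converges in probability to that of $N(0,\sigma^2)$.

Consider a replica statistic $c_n+E_n^\star+o_p(s_n)$, where $c_n$ depends only on the data and $s_n\ge1$ is deterministic. By Markov's inequality, the fraction of replicas whose remainder exceeds any fixed positive multiple of $s_n$ tends to zero in probability. The empirical $p$-quantile of the statistic is therefore

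$$c_n+\sigma z_p+o_p(s_n).\tag{20}$$

Now suppose that, for deterministic $c_n$ and $\Delta_n\to\Delta\in[-\infty,\infty]$,

$$\begin{aligned}
\sqrt n\,a^{\mathsf T}(\bar\theta_n-\theta_\star)&=E_n+c_n+o_p(1+|\Delta_n|),\\
\sqrt n\,a^{\mathsf T}(\bar\theta_n^\star-\bar\theta_n)&=E_n^\star+c_n+\Delta_n+o_p(1+|\Delta_n|).
\end{aligned}\tag{21}$$

The basic interval covers exactly when the first statistic lies between the two empirical quantiles of the second. By (20), its coverage tends to $\mathcal C(\Delta/\sigma)$.

If $\Delta\ne0$, the scheme is inconsistent. Indeed, after subtracting $c_n$, the two laws have different normal limits when $\Delta$ is finite. When $\Delta$ is infinite, they concentrate on sets whose distance diverges.

*Step 2: the three cases.* In (a) and (b), both $n^{1/2-2\gamma}$ and $(\kappa-2)\sqrt n\bar d_n$ tend to zero. After subtracting $\sqrt n\bar d_n$, Theorem 3.2 shows that the sampling law and the conditional law both tend to $N(0,\Sigma)$, the latter in probability. Translation invariance of $d_{\rm BL}$ gives consistency, and (21) holds with $\Delta=0$.

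In (c), $|\sqrt n\,a^{\mathsf T}\bar d_n|/\sigma\to\delta$, and $n^{1/2-2\gamma}=o(\sqrt n|a^{\mathsf T}\bar d_n|)$. For $\kappa\ne2$, (21) thus holds with $c_n=\sqrt n\,a^{\mathsf T}\bar d_n$ and $\Delta_n=(\kappa-2)c_n$. For the percentile interval, (3) and (20) give

$$\sqrt n(\hat q_p-a^{\mathsf T}\theta_\star)=E_n+\kappa c_n+\sigma z_p+o_p(1+|c_n|).$$

For $\kappa\neq0$, the coverage therefore tends to $\mathcal C(\kappa\delta)$. □

**Proof of Theorem 3.4.** In model (4),

$$\mathbb EH=1,\qquad \mathbb EH^2=\tfrac76,\qquad \mathbb E\psi=0,\qquad \mathbb E(H\psi)=\tfrac13,\qquad \mathbb E(H^2\psi)=0.$$

Thus $\mu=-b_\star=\omega/3\ne0$, and Corollary 3.3(c) settles the case $\kappa\ne2$. To treat $\kappa=2$, we expand an arbitrary path to second order.

*Step 1: the conditional drift.* Here $B_t=B_t^\circ$, and exactly

$$\mathbb E_{t-1}S_t=L_t(B_{t-1})e_{t-1}+\mathbb E_{t-1}(W_tK_t\psi_t),\qquad L_t(B_{t-1})=\mathbb E_{t-1}(W_tK_tH_t).$$

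By (11), the functions $L_t$ are uniformly bounded and Lipschitz. Write $B=B_{t-1}$ and $\lambda=\lambda_t$. Expansion (17) reads

$$1/B^{(k)}=B^{-1}-B^{-2}\Xi_k+B^{-3}\Xi_k^2+O(\lambda^3\nu_k^3).$$

Because $\mathbb E\psi=\mathbb E(H^2\psi)=0$, we have $\mathbb E\{W\psi(VH-B)^2\}=-2\kappa B/3$. Independence of the inputs then gives

$$\begin{aligned}
\mathbb E(W_0\psi_0\Xi_k)&=\tfrac13\kappa\lambda(1-k\lambda)+O(k^2\lambda^3),\\
\mathbb E(W_0\psi_0\Xi_k^2)&=-\tfrac23\kappa\lambda^2B+O(k\lambda^3+k\lambda^2|B-1|),\\
\mathbb E(W_0H_0\Xi_k)&=\lambda(\tfrac76\kappa-1)+O\{k\lambda^2+(k+1)\lambda|B-1|\}.
\end{aligned}$$

Insert these in (18) and use $(1-\beta)\sum_kk\beta^k=c_\beta$. With $k_t(B)=-\kappa\mu\lambda\{1+(2-c_\beta)\lambda\}B^{-2}$, we obtain

$$\begin{aligned}
\mathbb E_{t-1}(W_tK_t\psi_t)&=k_t(B)+O(\lambda^3+\lambda^2|B-1|+\lambda|B-1|^4),\\
L_t(B)&=B^{-1}-\omega\lambda(\tfrac76\kappa-1)+O(\lambda^2+\lambda|B-1|).
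\end{aligned}$$

The last error term in each line covers the region $|B-1|>\epsilon$, where (17) is unavailable but the discrepancy is $O(\lambda)$. By Lemma A.3, the error in the first line is $O_{L^1}(\lambda_t^{5/2})$.

*Step 2: the second bias term.* Put $s=\operatorname{Var}(VH)=\frac76v-1$. Taylor's theorem and Lemma A.3 give

$$\mathbb EB_{t-1}^{-1}=1+\tfrac12s\lambda_t+o(\lambda_t),\qquad \mathbb EB_{t-1}^{-2}=1+\tfrac32s\lambda_t+o(\lambda_t).$$

Therefore

$$\begin{aligned}
\bar L_t&=1+\lambda_t\{\tfrac12s-\omega(\tfrac76\kappa-1)\}+o(\lambda_t),\\
\bar k_t&=-\kappa\mu\lambda_t\{1+\lambda_t(2-c_\beta+\tfrac32s)\}+o(\lambda_t^2).
\end{aligned}$$

Since $d_{t-1}=\{\mu+o(1)\}\lambda_t$, the term in braces in (19) is $-\{\kappa\mu\Lambda(\kappa,v)+o(1)\}\lambda_t^2$, where

$$\Lambda(\kappa,v)=1-c_\beta-\omega+\tfrac76(v+\omega\kappa).$$

By (6), $w_t=\kappa d_t+\{\kappa\mu\Lambda(\kappa,v)+o(1)\}\lambda_t^2$. Set

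$$h_n=n^{-1/2}\sum_{t\le n}\lambda_t^2\sim\frac{\lambda_0^2\,n^{1/2-2\gamma}}{1-2\gamma}.$$

Lemma A.4 with $\varepsilon_t=\lambda_t^{5/2}$ yields, for every path,

$$n^{-1/2}\sum_{t\le n}e_t=-n^{-1/2}\sum_{t\le n}W_t\psi_t+\kappa\sqrt n\,\bar d_n+\kappa\mu\Lambda(\kappa,v)h_n+o_p(1+h_n).$$

*Step 3: the mismatch.* Apply this to the original path and to a replica with $\kappa=2$. Then (21) holds with $a=1$, $c_n=\sqrt n\bar d_n+\mu\Lambda(1,1)h_n$, and

$$\Delta_n=2\mu\{\Lambda(2,v)-\Lambda(1,1)\}h_n=\tfrac79\,\omega(v-1+\omega)h_n.$$

Cauchy-Schwarz gives $4=\kappa^2\le\mathbb EW^2\,\mathbb EV^2=2v$. Since both means are one, equality holds exactly when $V=W$. The coefficient of $h_n$ is thus at least $\frac79\omega(1+\omega)>0$, with equality only for the common multiplier. Finally, $h_n\to\infty$ if $\gamma<1/4$, and $h_n\to2\lambda_0^2$ if $\gamma=1/4$. The transfer principle following (21) gives all the claims. □

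**Proof of Theorem 3.5.**

*Step 1: vanishing gain.* For a complementary replica, Theorem 3.2 gives

$$\sqrt n\,a^{\mathsf T}(\bar\theta_n^\star-\theta_\star)=E_n+E_n^\star+o_p(1).$$

By (20), $\sqrt n(\hat q_p-a^{\mathsf T}\theta_\star)=E_n+\sigma z_p+o_p(1)$. This gives the coverage and length of the percentile interval. For fixed $R$, the multivariate central limit theorem gives

$$\big(\sqrt n\,a^{\mathsf T}(\bar\theta_n^{(b)}-\theta_\star)\big)_{b\le R}\Longrightarrow(\tau_0\mathsf Z_0+\tau_1\mathsf Z_b)_{b\le R},\tag{22}$$

where the $\mathsf Z_b$ are independent standard normals and $\tau_0=\tau_1=\sigma$. Whenever (22) holds with $\tau_1>0$,

$$\frac{\hat m-a^{\mathsf T}\theta_\star}{\hat s\sqrt{1+1/R}}\Longrightarrow\left(\frac{\tau_0^2/\tau_1^2+1/R}{1+1/R}\right)^{1/2}t_{R-1}.\tag{23}$$

This proves (a). For (b), we establish (22) with $\tau_1>0$ and $0\le\tau_0\le\tau_1$.

*Step 2: linearization at constant gain.* Extend the data and multipliers to all integer times. The reference curvature recursion contracts by $1-\lambda_0$. It therefore has a stationary solution $\widehat B_t$, a function of the inputs through time $t$, and $\widehat B_t-B_t^\circ$ decays geometrically. Let

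$$\widehat m_t=(1-\beta)\sum_{k\ge0}\beta^kW_{t-k}\psi_{t-k}.$$

Define $\widehat P_t$ and $\widehat K_t$ as $P_t$ and $K_t$, using $\widehat B$ and $\vartheta=\theta_\star$, and put

$$\widehat N_t=\widehat K_tW_t\psi_t+c_\beta(\widehat K_t-\mathbb E_{t-1}\widehat K_t)\widehat m_{t-1}.$$

Since $W_t\widehat K_t$ does not depend on $Z_t$, these are martingale differences. They are stationary and ergodic, being a fixed function of a shifted i.i.d. sequence.

In (16), the function $L_t$ no longer depends on $t$, and $\bar L_t\to\bar L=\mathbb E(W_1\widehat K_1)\succ0$. Lemma A.4 applies with $k_t=0$ and $\varepsilon_t=\eta_t$. By (11) and boundedness, $K_t-\widehat K_t\to0$ in $L^4$. Also $Y_t-W_t\psi_t\to0$ in $L^2$, and hence $m_t-\widehat m_t\to0$ in $L^2$. Therefore $N_t-\widehat N_t\to0$ in $L^2$. With $q^{\mathsf T}=-a^{\mathsf T}(\bar LA)^{-1}$, orthogonality gives

$$\sqrt n\,a^{\mathsf T}(\bar\theta_n^\star-\theta_\star)=n^{-1/2}\sum_{t\le n}q^{\mathsf T}\widehat N_t+o_p(1).$$

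Normalized sums of square-integrable stationary ergodic martingale differences converge to the centered normal law with the variance of one difference (Billingsley, 1961). Apply this to linear combinations of finitely many replicas. Their joint limit is centered Gaussian, with a common variance $\tau^2$ and a common pairwise covariance.

Let $P_t^\circ$ be formed from $B^\circ$, and let $m_t^\circ$ be the momentum filter of $W_t\psi_t$ started at zero. Identity (12) holds for the stationary variables. Summing it, and using the geometric decay of initial conditions, gives $\sum_{t\le n}q^{\mathsf T}\widehat N_t=F_n+O_{L^2}(1)$, where

$$F_n=q^{\mathsf T}\sum_{t\le n}P_t^\circ m_t^\circ=2\sum_{s\in\mathcal I}q^{\mathsf T}C_s\psi_s,\qquad C_s=(1-\beta)\sum_{t=s}^n\beta^{t-s}P_t^\circ,$$

and $\mathcal I=\{s\le n:W_s=2\}$. Replicas are independent given the data. The limiting variance and covariance are consequently

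$$\tau^2=\lim n^{-1}\mathbb EF_n^2,\qquad \tau_0^2=\lim n^{-1}\mathbb E(\mathbb E^\star F_n)^2.$$

The symmetric matrices $C_s\succeq cI$ depend only on $\mathcal I$ and $(Z_j)_{j\notin\mathcal I}$. Conditioning on these variables gives

$$\mathbb EF_n^2=4\,\mathbb E\sum_{s\in\mathcal I}q^{\mathsf T}C_sQC_sq\ge cn.$$

Hence $\tau^2>0$.

*Step 3: the data explain at most half of the variance.* For fixed $\mathcal I$, take the Hoeffding decomposition in $Z_1,\dots,Z_n$ (see Efron & Stein, 1981):

$$F_n=\sum_{\mathcal J\subseteq\{1,\dots,n\}}F_{\mathcal I,\mathcal J}.$$

The component $F_{\mathcal I,\mathcal J}$ depends only on $(Z_j)_{j\in\mathcal J}$ and has mean zero in each of these arguments. Components with different $\mathcal J$ are orthogonal, even for different $\mathcal I$.

Each summand of $F_n$ is the inner product of a function of $(Z_j)_{j\notin\mathcal I}$ with a centered function of one $Z_s$, $s\in\mathcal I$. Thus $F_{\mathcal I,\mathcal J}=0$ unless $|\mathcal I\cap\mathcal J|=1$. The set $\mathcal I$ is uniformly distributed and independent of the data, so

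$$\mathbb P(|\mathcal I\cap\mathcal J|=1)=|\mathcal J|\,2^{-|\mathcal J|}\le\tfrac12.$$

Cauchy-Schwarz in $\mathcal I$ now gives

$$\mathbb E(\mathbb E^\star F_n)^2=\sum_{\mathcal J}\mathbb E(\mathbb E^\star F_{\mathcal I,\mathcal J})^2\le\frac12\sum_{\mathcal J}\mathbb EF_{\mathcal I,\mathcal J}^2=\frac12\mathbb EF_n^2.$$

Therefore (22) holds for every fixed $R$, with $\tau_1^2=\tau^2-\tau_0^2\ge\tau^2/2\ge\tau_0^2$. By (22) and (23), interval (2) has the stated coverage and length.

*Step 4: the percentile interval.* Let $\pi_n=\mathbb P^\star(a^{\mathsf T}\bar\theta_n^\star\le a^{\mathsf T}\theta_\star)$, and let $\mathsf N$ be the standard normal distribution function. Applying (22) to $k$ replicas gives

$$\mathbb E\pi_n^k\to\mathbb E\,\mathsf N(-\tau_0\mathsf Z_0/\tau_1)^k\qquad\text{for every }k\ge1.$$

Moments determine laws on $[0,1]$, so $\pi_n\Rightarrow\mathsf N(-\tau_0\mathsf Z_0/\tau_1)$. The corresponding empirical fraction $\hat\pi_n$ satisfies $\mathbb E(\hat\pi_n-\pi_n)^2\le1/R_n\to0$. The percentile interval covers whenever $\zeta/2<\hat\pi_n<1-\zeta/2$. By the portmanteau theorem, the lower limit of its coverage is at least

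$$\mathbb P(\tau_0|\mathsf Z_0|<\tau_1z_{1-\zeta/2})\ge1-\zeta.$$

Finally, $\sqrt n\,a^{\mathsf T}(\bar\theta_n^\star-\theta_\star)$ is tight. Markov's inequality, applied to the fraction of replicas outside a large interval, shows that both endpoints lie within $O_p(n^{-1/2})$ of $a^{\mathsf T}\theta_\star$. □
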